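# CONSISTENCY OF BETA PROCESS BAYES ESTIMATORS FOR INDEPENDENT, NON-IDENTICALLY OBSERVED SUBJECTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Jung (1998) bounded the mean square error, at a fixed time, of Hjort's Bayes estimator of a cumulative hazard function, assuming identically distributed censoring variables and a bounded prior precision. We consider independent subjects with a common, possibly discontinuous, cumulative hazard, each with its own censoring or truncation scheme. We prove a mean square bound for the error maximized over time and over all later sample sizes, with no bound on the precision. On intervals where the true and prior cumulative hazards are finite, the estimator always converges uniformly almost surely, and we give a necessary and sufficient condition for the limit to be correct. No growth rate of the risk sets is needed, but independence cannot be dropped. We also extend the strong law of Stute and Wang (1993) for Kaplan–Meier integrals, over the range where infinitely many subjects are at risk, to independent censoring variables with arbitrary distributions.

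*Key words and phrases.* Nonparametric Bayes estimators, beta process, censored data, maximal inequalities, product-integrals.

## 1. Introduction and Summary

Let $F_0$ be a distribution on $(0,\infty)$, let $S_0=1-F_0$, and let $dA_0(s)=dF_0(s)/S_0(s-)$ define its cumulative hazard function (chf). For subject $i=1,2,\dots$, a counting process $N^i$ records the observed failures, and $J_i(s)\in\{0,1\}$ indicates whether the subject is at risk and under observation at time $s$. We assume the following.

**(B1)** Relative to a filtration $\{\mathcal F^i_t\}$, the process $J_i$ is predictable, $EN^i(t)<\infty$, and $M^i(t)=N^i(t)-\int_0^tJ_i\,dA_0$ is a martingale with $M^i(0)=0$.

**(B2)** The filtrations of the subjects are independent.

Here $\int_0^t$ means $\int_{(0,t]}$. The main example is *right censoring*. The failure times $X_i$ have distribution $F_0$, the censoring variables $C_i\in[0,\infty]$ have distributions $G_i$, all these variables are independent, and
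$$N^i(t)=1_{\{X_i\le t\wedge C_i\}},\qquad J_i(s)=1_{\{X_i\wedge C_i\ge s\}}.$$
The $G_i$ are arbitrary, so the $C_i$ may be any sequence of constants. Conditions (B1) and (B2) also allow delayed entry, interrupted observation and recurrent events. Put
$$N_n=\sum_{i\le n}N^i,\qquad Y_n=\sum_{i\le n}J_i,\qquad M_n=\sum_{i\le n}M^i,\qquad m_n(s)=EY_n(s).$$
We allow $n=\infty$ in $N_n$, $Y_n$ and $m_n$, and write
$$U=\{s:m_\infty(s)=\infty\}.$$

Let $c:(0,\infty)\to[0,\infty)$ be Borel measurable, and let $\alpha$ be a measure with atoms at most one and $\alpha(t)=\alpha(0,t]<\infty$ for all $t$. The Bayes estimators of Hjort (1990) for the beta process prior $Be(c,\alpha)$ are
$$\hat A_n(t)=\int_0^t\pi_n\,d\alpha+\int_0^t\frac{dN_n}{c+Y_n},\qquad \hat S_n(t)=1-\hat F_n(t)=\prod_{(0,t]}(1-d\hat A_n),\tag{1.1}$$
where $\pi_n=c/(c+Y_n)$, with $\pi_n=1$ if $Y_n=0$. The choice $c=0$, $\alpha=0$ gives the Nelson–Aalen and Kaplan–Meier estimators.

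For the Dirichlet prior and continuous distributions, consistency was proved by Susarla and Van Ryzin (1978) and, uniformly on compact intervals, by Földes and Rejtő (1981). Hong and Jung (1998) treated (1.1) without continuity, for $G_i=G$ and bounded $c$. Their main theorem is
$$E[\hat A_n(t)-A_0(t)]^2\le\gamma_t/n,\tag{1.2}$$
where $\gamma_t$ is finite when $m_1(t)>0$. They also state almost sure convergence at fixed $t$. The martingale property used in their proof of it holds under the joint law of prior and data rather than under a fixed $F_0$, so we take another route. Posterior consistency for identically distributed data on compact intervals is studied by Kim and Lee (2001) and Bladt and González Cázares (2025).

More is known for the product-limit estimator. Uniform convergence in probability follows from martingale methods; see Gill (1980) and Wang (1987). Stute and Wang (1993) proved the strong law for every integrable function under identically distributed censoring, by a reverse supermartingale argument that relies on exchangeability. He and Yang (1998) proved the counterpart for random truncation. Non-identical censoring was studied by Földes (1981) and Zhou (1991). Closest to our setting, Lai and Ying (1991) allow non-identically distributed truncation and censoring, and prove strong uniform consistency on the whole observable range for a *modified* product-limit estimator.

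We leave the estimator unmodified and assume nothing about the growth of $m_n$.

Section 2 proves the main inequality, Theorem 2.3. It extends (1.2) to all schemes satisfying (B1) and (B2) and to unbounded $c$, with suprema over time and over all sample sizes $k\ge n$ inside the expectation. Theorem 2.5 shows that the resulting order is exact for continuous hazards, under boundedness conditions on the prior, when $m_n\to\infty$.

Section 3 identifies the almost sure limit of $\hat A_n$ and characterizes consistency on intervals of finite $(A_0+\alpha)$-measure. There, pointwise weak consistency is equivalent to uniform strong consistency. An example shows that this fails without (B2). The situation resembles that of least squares with fixed and with adaptive designs; see Lai, Robbins and Wei (1978) and Lai and Wei (1982).

Section 4 extends the almost sure part of the Stute–Wang theorem to arbitrary $G_i$.

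Throughout, $L$ denotes an absolute constant which may change from line to line, $\|\cdot\|_2$ is the norm of $L^2(P)$, and $|\mu|$ is the total variation measure of $\mu$. By (B2), the $M^i$ are orthogonal martingales in the joint filtration. Hence, for predictable $H_i$,
$$E\sum_i\int|H_i|\,dN^i=E\sum_i\int|H_i|J_i\,dA_0,\tag{1.3}$$
$$E\Big(\sum_i\int H_i\,dM^i\Big)^2=E\sum_i\int H_i^2J_i(1-\Delta A_0)\,dA_0,\tag{1.4}$$
the latter whenever its right side is finite. Also,
$$d|M^i|\le dN^i+J_i\,dA_0=dM^i+2J_i\,dA_0,\tag{1.5}$$
and these measures vanish where $J_i=0$.

## 2. Mean square consistency

Assume (B1) and (B2), and put $a_k=1+c+m_k$. By (1.1),
$$d(\hat A_k-A_0)=\frac{dM_k}{a_k}+\Big(\frac1{c+Y_k}-\frac1{a_k}\Big)dM_k+\pi_k\,d(\alpha-A_0).\tag{2.1}$$
The first lemma controls the last two terms. For fixed $n\ge1$, define the predictable processes
$$h_i=\sup_{k\ge i\vee n}\Big|\frac1{c+Y_k}-\frac1{a_k}\Big|\quad\text{if }J_i=1,\qquad h_i=0\quad\text{if }J_i=0.$$

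**Lemma 2.1.** *At each fixed time,*
$$\Big\|\sum_ih_i\Big\|_2\le\frac L{\sqrt{a_n}},\qquad E\sum_ih_i^2\le\frac L{a_n},\qquad\|\pi_n\|_2\le L\,\frac{1+c}{a_n}.$$

*Proof.* For $a=2^ra_n$, $r=0,1,\dots$, let
$$Z=a^{-1/2}\big(1+\sup\{|Y_k-m_k|:a_k<2a\}\big).$$
The $J_i$ are independent Bernoulli variables. Those involved in $Z$ have total mean at most $2a$, and $a\ge1$. The inequalities of Doob and Rosenthal therefore give $EZ^8\le L$.

Let $a\le a_k<2a$. Let $x$ be either $c+Y_k$ or $1+c+Y_k$, and suppose $x\ge1$. Then $|x-a_k|\le\sqrt a\,Z$. If $\sqrt a\,Z\le a/2$, then $x\ge a/2$. Otherwise $1/x\le1<4Z^2/a$. In both cases,
$$\frac1x\le\frac{2+4Z^2}a,\qquad\Big|\frac1x-\frac1{a_k}\Big|\le e_r:=a^{-3/2}Z(2+4Z^2).\tag{2.2}$$
Since $\pi_n\le(1+c)/(1+c+Y_n)$, the case $r=0$ proves the third assertion.

If $i\le k$ and $a_k<2a$, then $a_i<2a$. Moreover,
$$V_r:=\sum_{i:\,a_i<2a}J_i\le a(2+Z).$$
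Thus $\sum_ih_i\le\sum_rV_re_r$ and $\sum_ih_i^2\le\sum_rV_re_r^2$. We have $\|V_re_r\|_2\le L(2^ra_n)^{-1/2}$ and $EV_re_r^2\le L(2^ra_n)^{-2}$. Summing over $r$ completes the proof. ∎

For the first term of (2.1) we use a standard chaining argument. Write $\|\mu\|$ for the total mass of $|\mu|$.

**Lemma 2.2.** *Let $\mu_i$ be finitely many independent random finite signed measures on $\mathbb R^2$, with $E\mu_i(Q)=0$ for every quadrant $Q=(-\infty,x]\times(-\infty,y]$. Then*
$$E\sup_Q\Big|\sum_i\mu_i(Q)\Big|^2\le L\sum_iE\|\mu_i\|^2.$$

*Proof.* By symmetrization it suffices to treat $\sum_i\varepsilon_i\mu_i(Q)$, with independent random signs $\varepsilon_i$. Condition on the $\mu_i$. The process is then sub-Gaussian for the semimetric given by
$$d(Q,Q')^2=\sum_i(\mu_i(Q)-\mu_i(Q'))^2.$$
The measure $\nu=\sum_i\|\mu_i\|\,|\mu_i|$ has mass $\sigma^2=\sum_i\|\mu_i\|^2$. If $\nu_1,\nu_2$ are its marginal distribution functions, then
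$$d(Q,Q')^2\le\nu(Q\triangle Q')\le|\nu_1(x)-\nu_1(x')|+|\nu_2(y)-\nu_2(y')|.$$
So the quadrants have diameter at most $\sigma$, and they can be divided into at most $(1+2/\epsilon^2)^2$ classes of diameter at most $\epsilon\sigma$.

Dudley's entropy inequality (van der Vaart and Wellner (1996), Section 2.2) now bounds the conditional $L^2$ norm of the supremum by
$$\sigma+L\sigma\int_0^1\sqrt{\log(1+2/\epsilon^2)}\,d\epsilon\le L\sigma.\qquad∎$$

**Theorem 2.3.** *Assume (B1) and (B2), and let $\varphi$ be a Borel function with $\int|\varphi|\,d(A_0+\alpha)<\infty$. Then, for every $n\ge1$,*
$$\Big\|\sup_{k\ge n}\sup_{t}\Big|\int_0^t\varphi\,d(\hat A_k-A_0)\Big|\Big\|_2\le L\left\{\Big(\int\frac{\varphi^2}{a_n}dA_0\Big)^{1/2}+\int\frac{|\varphi|}{\sqrt{a_n}}dA_0+\int|\varphi|\frac{1+c}{a_n}\,d|\alpha-A_0|\right\}.\tag{2.3}$$

*Proof.* Let $\rho$ be the sum of the first two terms in braces; we may suppose it finite. By monotone convergence we may restrict $k$ to $n\le k\le n'$, where $n'$ is finite. We bound the three terms of (2.1) in turn.

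*First term.* For $k\ge n$,
$$\frac1{a_k}=\frac1{a_n}\int_0^11_{\{\theta a_k<a_n\}}\,d\theta.\tag{2.4}$$
Fix $\theta\in(0,1)$. Let $\kappa(s)$ be the largest $k\in[n,n']$ with $\theta a_k(s)<a_n(s)$, and put $g_i=\varphi a_n^{-1}1_{\{i\le\kappa\}}$. These functions are deterministic, and
$$\sum_ig_i^2\,EJ_i=\frac{\varphi^2m_\kappa}{a_n^2}\le\frac{\varphi^2}{\theta a_n}.\tag{2.5}$$

Let $\mu_i$ be the image of $g_i\,dM^i$ under $s\mapsto(i,s)$, minus its image under $s\mapsto(\kappa(s)+1,s)$. The $\mu_i$ are independent and centered. Because
$$1_{\{i\le\kappa\}}\big(1_{\{i\le k\}}-1_{\{\kappa+1\le k\}}\big)=1_{\{i\le k\le\kappa\}},$$
we have, for $n\le k\le n'$,
$$\sum_i\mu_i\big((-\infty,k]\times(-\infty,t]\big)=\int_0^t\frac\varphi{a_n}1_{\{\theta a_k<a_n\}}\,dM_k.\tag{2.6}$$

By (1.5), $\|\mu_i\|\le2\int|g_i|\,dM^i+4\int|g_i|J_i\,dA_0$. Minkowski's inequality, (1.4) and (2.5) give
$$\Big(\sum_iE\|\mu_i\|^2\Big)^{1/2}\le2\Big(\int\sum_ig_i^2EJ_i\,dA_0\Big)^{1/2}+4\int\Big(\sum_ig_i^2EJ_i\Big)^{1/2}dA_0\le\frac{4\rho}{\sqrt\theta}.$$
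By Lemma 2.2, the supremum over $k,t$ of the absolute value of (2.6) has norm at most $L\rho/\sqrt\theta$. Integrating over $\theta$ and using (2.4), we see that the first term contributes at most $L\rho$.

*Second term.* Uniformly in $k$ and $t$, its contribution is bounded by $\sum_{i\le n'}\int|\varphi|h_i\,d|M^i|$. By (1.5), (1.4) and Lemma 2.1, the norm of this variable is at most
$$\Big(\int\varphi^2\,E\sum_ih_i^2\,dA_0\Big)^{1/2}+2\int|\varphi|\,\Big\|\sum_ih_i\Big\|_2dA_0\le L\rho.$$

*Third term.* Since $\pi_k\le\pi_n$, its contribution is bounded by $\int|\varphi|\pi_n\,d|\alpha-A_0|$. Apply Minkowski's inequality and Lemma 2.1. ∎

To pass to $\hat F_k$ we use the Duhamel equation of Gill and Johansen (1990): if $A_0(t)<\infty$, then
$$\hat F_k(t)-F_0(t)=\int_0^t\Big\{\prod_{(s,t]}(1-d\hat A_k)\Big\}S_0(s-)\,d(\hat A_k-A_0)(s).$$
The factor in braces lies in $[0,1]$ and is nondecreasing in $s$, so it is a mixture of indicators of intervals. Hence, for any interval $I$ with left endpoint $0$,
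$$\sup_I|\hat F_k-F_0|\le2\sup_{t\in I}\Big|\int_0^tS_0(s-)\,d(\hat A_k-A_0)(s)\Big|.\tag{2.7}$$
This remains true if $A_0$ becomes infinite at a point $\tau\in I$. Indeed, then $S_0(\tau-)=0$, and the error at any $t\ge\tau$ is at most its left limit at $\tau$.

Write
$$R_n(t)=E\sup_{k\ge n}\sup_{s\le t}[\hat A_k(s)-A_0(s)]^2.$$

**Corollary 2.4.** *Assume (B1) and (B2), and let $t<\infty$. If $c\le K$ on $(0,t]$ and $A_0(t)<\infty$, then*
$$R_n(t)\le L(1+K)^2\{1+A_0(t)+\alpha(t)\}\int_0^t\frac{d(A_0+\alpha)}{1+m_n}.\tag{2.8}$$
*Without these two restrictions,*
$$\Big\|\sup_{k\ge n}\sup_{s\le t}|\hat F_k(s)-F_0(s)|\Big\|_2\le L\Big(\int_0^t\frac{dF_0}{a_n}\Big)^{1/2}+L\int_0^t\frac{1+c}{a_n}S_0(s-)\,d|\alpha-A_0|.$$

*Proof.* Take $\varphi=1_{(0,t]}$ and $\varphi(s)=S_0(s-)1_{(0,t]}(s)$ in Theorem 2.3. Use the Cauchy–Schwarz inequality in both cases, and (2.7) in the second. ∎

In the setting of (1.2) we have $m_n\ge nm_1(t)$ on $(0,t]$, so (2.8) contains (1.2). The next theorem shows that the integral in (2.8) has the right order, whatever the observation scheme.

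**Theorem 2.5.** *Assume (B1) and (B2). Suppose that on $(0,t]$ the chf $A_0$ is finite and continuous, $c\le K$, $d\alpha\le K\,dA_0$, and $m_\infty=\infty$ $A_0$-almost everywhere. Put $v_n=\int_0^t(1+m_n)^{-1}dA_0$. There is $\gamma>0$, depending only on $K$ and $A_0(t)$, such that*
$$\gamma^{-1}v_n\le R_n(t)\le\gamma v_n\qquad\text{for all sufficiently large }n.$$

*Proof.* The upper bound follows from (2.8). For the lower bound put $q=P(Y_n=0)$ and read $0/0$ as $0$. The constants $\gamma_j$ below depend only on $K$ and $A_0(t)$.

By the Cauchy–Schwarz inequality,
$$E\frac{Y_n}{(c+Y_n)^2}\ge\frac{(1-q)^2}{(1+K)^2m_n}.$$
By Lemma 2.1, $\|\int_0^t\pi_n\,d(\alpha-A_0)\|_2\le L(1+K)^2v_n$. Thus (2.1) and (1.4) yield
$$\int_0^t\frac{(1-q)^2}{m_n}\,dA_0\le\gamma_1\{R_n(t)+v_n^2\}.\tag{2.9}$$

Next consider the counting process $N'=\sum_{k>n}\int1_{\{Y_{k-1}=0\}}dN^k$. For $s\in U$ we have $Y_\infty(s)=\infty$ almost surely, so the compensator of $N'$ on $(0,t]$ is $\int1_{\{Y_n=0\}}dA_0$. Hence
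$$EN'(t)=\lambda:=\int_0^tq\,dA_0,\qquad EN'(t)^2\le2\{1+A_0(t)\}\lambda.$$
It follows that $P(N'(t)>0)\ge\lambda/(2+2A_0(t))$. At a jump of $N'$, some $\hat A_k$ with $k>n$ jumps by at least $1/(1+K)$. Since $A_0$ is continuous, the maximal error is then at least half this amount. Therefore
$$\int_0^tq\,dA_0\le\gamma_2R_n(t).\tag{2.10}$$

Finally, $1/(1+m_n)\le q^2+(1-q)^2/m_n$. Adding (2.9) and (2.10) gives $v_n\le\gamma_3\{R_n(t)+v_n^2\}$. Since $v_n\to0$, the result follows. ∎

## 3. Almost sure consistency

Theorem 2.3 allows an unbounded $c$. We exploit this by letting $c$ play the role of the truncation in Kolmogorov's proof of the strong law.

**Lemma 3.1.** *Assume (B1) and (B2). For every Borel function $\varphi\ge0$ and every $x>0$,*
$$P\Big(\sup_k\int\varphi\,\frac{dN_k}{Y_k}>x\Big)\le\frac Lx\int\varphi\,dA_0.$$

*Proof.* By scaling take $x=4$. We may suppose $\eta=\int\varphi\,dA_0\le1$. Apply Theorem 2.3 with $c=\varphi$, $\alpha=0$ and $n=1$. The three terms in braces are at most $\sqrt\eta$, $\eta$ and $\eta$. By Chebyshev's inequality,
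$$P\Big(\sup_k\int\varphi\,\frac{dN_k}{\varphi+Y_k}>2\Big)\le L\eta.$$

For fixed $s$, the values $Y_i(s)$ at the indices with $J_i(s)=1$ are distinct positive integers. At most $\varphi(s)$ of them are less than $\varphi(s)$. By (1.3),
$$E\sum_i\int1_{\{Y_i<\varphi\}}\,dN^i\le\eta.$$
So, outside an event of probability at most $\eta$, we have $Y_k\ge\varphi$ at every jump of every $N_k$. At such jumps $1/Y_k\le2/(\varphi+Y_k)$, and the lemma follows. ∎

Let $\pi_\infty=\lim_n\pi_n$, and define a random measure by
$$dA_\infty=1_U\,dA_0+1_{U^c}\Big(\pi_\infty\,d\alpha+\frac{dN_\infty}{c+Y_\infty}\Big).$$
By (1.3), $E\int\psi\,dA_\infty\le\int\psi\,d(A_0+\alpha)$ for every Borel $\psi\ge0$.

**Theorem 3.2.** *Assume (B1) and (B2). If $\int|\varphi|\,d(A_0+\alpha)<\infty$, then*
$$\sup_t\Big|\int_0^t\varphi\,d(\hat A_n-A_\infty)\Big|\longrightarrow0\quad\text{almost surely.}\tag{3.1}$$

*Proof.* First let $\varphi$ be bounded and vanish outside a set $B$ of finite $(A_0+\alpha)$-measure.

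If $B\subset U$, the right side of (2.3) tends to zero by dominated convergence. The supremum on its left side is nonincreasing in $n$, so it tends to zero almost surely.

If instead $m_\infty$ is bounded on $B$, then $EN_\infty(B)<\infty$. So $B$ contains only finitely many failures, and the weight of each converges. Also $\pi_n\to\pi_\infty$ boundedly. Hence $\hat A_n\to A_\infty$ in total variation on $B$, almost surely.

For general $\varphi$ put
$$B_j=\{1/j\le|\varphi|\le j\}\cap\big(U\cup\{m_\infty\le j\}\big),\qquad\psi_j=|\varphi|1_{B_j^c}.$$
The two cases above prove (3.1) for $\varphi1_{B_j}$. The upper limit in (3.1) is therefore almost surely at most
$$\sup_k\int\psi_j\frac{dN_k}{Y_k}+\int\psi_j\,d\alpha+\int\psi_j\,dA_\infty.$$
As $j\to\infty$ we have $\int\psi_j\,d(A_0+\alpha)\to0$. Each of the three terms thus tends to zero in probability, the first by Lemma 3.1. ∎

**Theorem 3.3.** *Assume (B1) and (B2). Let $I$ be an interval with left endpoint $0$ and $(A_0+\alpha)(I)<\infty$. The following are equivalent.*

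*(a) $\hat A_n(t)\to A_0(t)$ in probability for each $t\in I$.*

*(b) $\sup_I|\hat A_n-A_0|\to0$ almost surely and in mean square.*

*(c) $\displaystyle\int_I1_{\{0<m_\infty<\infty\}}(1-\Delta A_0)\,dA_0=0$ and $\displaystyle\int_{I\setminus U}E\pi_\infty\,d|\alpha-A_0|=0$.*

*In particular, they all hold if $m_n\to\infty$ $(A_0+\alpha)$-almost everywhere on $I$.*

*Proof.* By Theorem 3.2, $\hat A_n\to A_\infty$ uniformly on $I$ almost surely. By Theorem 2.3, $\sup_k\sup_I|\hat A_k-A_0|$ is square integrable. Using right continuity, we conclude that (a) and (b) are each equivalent to $A_\infty=A_0$ on $I$ almost surely.

For each $s\notin U$, $Y_\infty(s)$ is almost surely finite. Hence $A_\infty-A_0=W+D$ on $I$, where
$$W(t)=\sum_i\int_0^t\frac{1_{I\setminus U}}{c+Y_\infty}\,dM^i,\qquad D(t)=\int_0^t1_{I\setminus U}\,\pi_\infty\,d(\alpha-A_0).$$
By (1.4), $W$ is a martingale with terminal variance
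$$\int_{I\setminus U}E\Big[\frac{Y_\infty}{(c+Y_\infty)^2};\,Y_\infty>0\Big](1-\Delta A_0)\,dA_0.$$
This vanishes exactly when the first integral in (c) does. The process $D$ is predictable, and its expected total variation is the second integral in (c).

A predictable martingale of finite variation starting at zero vanishes identically. So $W+D=0$ if and only if $W=D=0$. ∎

For $\hat F_n$, the cumulative hazard need not be finite on $I$.

**Corollary 3.4.** *Assume (B1) and (B2). Let $I$ be an interval with left endpoint $0$, possibly $(0,\infty)$, such that $(F_0+\alpha)(I\setminus U)=0$. Then $\sup_I|\hat F_n-F_0|\to0$ almost surely and in mean square.*

*Proof.* Here $A_\infty=A_0$ as measures on $I$. For bounded $I$, apply Theorem 3.2 to $\varphi(s)=S_0(s-)1_I(s)$ and use (2.7). For unbounded $I$, use in addition
$$\sup_{s\ge t}|\hat F_n(s)-F_0(s)|\le|\hat F_n(t)-F_0(t)|+S_0(t)$$
and let $t\to\infty$. Mean square convergence follows by boundedness. ∎

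The next example shows that Theorems 2.3, 3.2 and 3.3 fail without (B2). It adapts the binary search which shows that half-lines obey no uniform law of large numbers under adaptive sampling; see Littlestone (1988) and Rakhlin, Sridharan and Tewari (2015).

**Example 3.5.** Take $A_0(t)=t$, $c=0$ and $\alpha=0$. Let $N^i=\int J_i\,dP^i$, where the $P^i$ are independent unit Poisson processes. We choose the $J_i$ predictable in the joint filtration, so that (B1) holds for that filtration.

Divide the subjects into consecutive groups. Group $j$ consists of $2^{q_j}-1$ consecutive batches of $b_j$ subjects each, where
$$B_j=\sum_{l<j}b_l,\qquad b_j=4^j(B_j+1),\qquad q_j=2^jb_j(B_j+1).$$
For this group, cut $(0,1]$ into $q_j$ equal cells, open on the left, and start with the list of all its batches. During each cell, observe only the middle batch of the current list. If that batch has an event, keep the part of the list before it. Otherwise keep the part after it.

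Once the sample includes group $j$, we have $Y_n\ge b_j$ on $(0,1]$. Thus $E[\hat A_n(t)-t]^2\le1/b_j$ for $t\le1$, and (a) and (c) of Theorem 3.3 hold with $I=(0,1]$.

Within group $j$, every observed batch without an event precedes every observed batch with one. So there is a random sample size $k_j$ which includes all earlier groups and, among the observed batches of group $j$, exactly those without an event.

The events of the earlier groups and those of group $j$ form independent Poisson processes on $(0,1]$, with rates $B_j$ and $b_j$. With probability at least $1-2^{1-j}$, the former has at most $2^jB_j$ points and no cell contains points of both. In that case $Y_{k_j}\ge b_j$ at every event counted by $N_{k_j}$, so
$$\hat A_{k_j}(1)\le2^jB_j/b_j\le2^{-j}.$$
By the Borel–Cantelli lemma, $\liminf_n\hat A_n(1)=0$ almost surely, although $A_0(1)=1$.

## 4. Almost sure consistency of integrals

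In this section we assume right censoring, with arbitrary $G_i$. Then $m_n$ is nonincreasing in time, so $U$ is an interval with left endpoint $0$, or is empty. To integrate unbounded functions against $\hat F_n$, we need to control $\hat S_n/S_0$ in the tail. Put
$$\tilde S_k(t)=\exp\Big(-\int_0^t\frac{dN_k}{1+Y_k}\Big),\qquad r_n(t)=\#\{i\le n:C_i\ge t\}.$$

**Lemma 4.1.** *Let $S_0(t)=e^{-t}$ and let the $C_i$ be constants. There is an absolute constant $z\ge1$ such that, for $n\ge0$, $t\ge0$ and $x\ge ze^{-t}$,*
$$P\Big(\sup_{k\ge n}\tilde S_k(t)>x\Big)\le\frac L{x^3(1+r_n(t))^3}.$$

*Proof.* We first show that, for $t>0$ and $m=m_n(t)=e^{-t}r_n(t)$,
$$P\Big(\sup_{k\ge n}\tilde S_k(t)>ze^{-t}\Big)\le Lm^{-3}.\tag{4.1}$$
We may suppose $m\ge2$. By monotone convergence we may restrict $k$ to $k\le n'$. We may then set $C_i=\infty$ for $i>n'$, so that $Y_\infty\equiv\infty$ almost surely.

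For an integer $y\ge1$, the process
$$P_y=\sum_i\int1_{\{Y_i\le y\}}\,dN^i$$
counts the failures among the first $y$ subjects currently at risk. It has unit jumps and compensator $s\mapsto ys$. By Watanabe's characterization, it is a Poisson process of rate $y$. Moreover $dN_k\ge dP_y$ where $Y_k\ge y$.

For integers $0\le j<t$, put $I_j=(t-j-1,t-j]\cap(0,\infty)$ and $y_j=me^j/2$. Consider the event that, for every such $j$:

1. $Y_n(t-j)\ge y_j$;
2. $P_{l^4}(B)\ge l^4|B|-l^{5/2}$ for every interval $B\subset I_j$ and every integer $l\ge1$ with $(l+1)^4>y_j$.

Here $|B|$ is the length of $B$. Since $m_n(t-j)\ge2y_j$, Chernoff's bound shows that condition 1 fails with probability at most $e^{-y_j/4}$. If condition 2 fails for given $j$ and $l$, the compensated Poisson process, started at the left end of $I_j$, reaches $l^{5/2}/2$ in absolute value within $I_j$. By Bernstein's maximal inequality, this has probability at most $2e^{-l/10}$. Summing over $l$ and $j$, the event fails with probability at most $L\sum_jy_j^{-3}\le Lm^{-3}$.

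On this event fix $k\ge n$. The function $Y_k$ is nonincreasing, and it is at least $y_j$ on $I_j$. So the sets
$$B_l=\{s\in I_j:l^4\le Y_k(s)<(l+1)^4\},\qquad(l+1)^4>y_j,$$
are intervals which partition $I_j$. Therefore
$$\int_{I_j}\frac{dN_k}{1+Y_k}\ge\sum_{l:\,(l+1)^4>y_j}\frac{l^4|B_l|-l^{5/2}}{(l+1)^4}\ge|I_j|-Ly_j^{-1/8}.$$
As $y_j\ge e^j$, summing over $j$ gives $-\log\tilde S_k(t)\ge t-L$. This proves (4.1).

The lemma is trivial if $x\ge1$ or $r_n(t)=0$. Otherwise apply (4.1) at $t'=\log(z/x)\in(0,t]$, using $\tilde S_k(t)\le\tilde S_k(t')$ and $m_n(t')\ge xr_n(t)/z$. ∎

**Lemma 4.2.** *Let $c=0$ and $\alpha=0$. For arbitrary $F_0$ and $G_i$, every Borel $\varphi\ge0$ and every $x>0$,*
$$P\Big(\sup_k\int\varphi\,d\hat F_k>x\Big)\le\frac Lx\int\varphi\,dF_0.$$

*Proof.* Conditioning on the $C_i$, we may take them to be constants.

We next make the usual quantile transformation. Write $X_i=Q(\xi_i)$, where the $\xi_i$ are independent standard exponential variables and $Q(u)=F_0^{-1}(1-e^{-u})$. Censor $\xi_i$ at $C_i'=-\log S_0(C_i)$. Then $X_i\le C_i$ if and only if $\xi_i\le C_i'$.

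The estimator $\hat F_k$ is almost surely the image under $Q$ of the estimator based on the new data. Indeed, risk sets are unchanged at failures outside the atoms of $F_0$. An atom corresponds to an interval with no $C_i'$ in its interior, and the product-limit factors over that interval telescope to $1-\Delta N_k/Y_k$. We may thus assume $S_0(t)=e^{-t}$.

Put $\eta=\int\varphi\,dF_0$ and $\Gamma_k=\{s:m_k(s)<1\}$. An observed failure at $s$ receives mass $\hat S_k(s-)/Y_k(s)$. Hence
$$\int\varphi\,d\hat F_k\le z\int\varphi e^{-s}\frac{dN_k}{Y_k}+\int_{\Gamma_k^c}\varphi\,\big(\hat S_k(s-)-ze^{-s}\big)_+dN_k+\int_{\Gamma_k}\varphi\,d\hat F_k.\tag{4.2}$$
By scaling, it suffices to show that the supremum over $k$ of each term exceeds $1$ with probability at most $L\eta$. For the first term this follows from Lemma 3.1.

For the other two terms, condition on $X_i=s\le C_i$. Subject $i$ is then at risk throughout $(0,s]$. For $t\le s$ and $k\ge i$, the variable $\hat S_k(t-)$ is almost surely at most the variable $\tilde S(t)$ computed from the first $k$ subjects with subject $i$ deleted. Lemma 4.1 gives
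$$P\Big(\sup_{k\ge n}\hat S_k(t-)>x\ \Big|\ X_i=s\Big)\le\frac L{x^3r_n(t)^3}\qquad(n\ge i,\ t\le s,\ x\ge ze^{-t}).\tag{4.3}$$
Note also that, for fixed $s$, the subjects with $C_i\ge s$ have distinct ranks $j=r_i(s)\in\{1,2,\dots\}$.

*Second term.* A failure of subject $i$ at $s$ contributes only for $k\ge n$, where $n$ is the first index at least $i$ with $m_n(s)\ge1$. If there is no such index, it never contributes. Since $r_n(s)\ge j\vee e^s$, integrating (4.3) over $x$ gives
$$E\Big[\sup_{k\ge n}\big(\hat S_k(s-)-ze^{-s}\big)_+\ \Big|\ X_i=s\Big]\le\frac{Le^{2s}}{(j\vee e^s)^3}.$$
The sum of these bounds over $j$ is at most $L$. Integrating against $\varphi\,dF_0$, we find that the supremum of the second term has mean at most $L\eta$.

*Third term.* Suppose it exceeds $1$ for some $k$. Then some subject $i\le k$ has an observed failure at a point $s\in\Gamma_k$ with $\varphi(s)\hat F_k(\Gamma_k)>1$.

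Let $j=r_i(s)$. From $je^{-s}\le m_k(s)<1$ we get $s>\log j$. For $t\le\log j$ we then have $m_k(t)\ge je^{-t}\ge1$. Thus $\Gamma_k\subset(\log j,\infty)$, and so
$$s>\log j,\qquad\sup_{k\ge i}\hat S_k((\log j)-)>1/\varphi(s).$$
If $j\ge z\varphi(s)$, then (4.3) with $n=i$ and $t=\log j$ bounds the conditional probability of this event by $L(\varphi(s)/j)^3$. For smaller $j$ we bound it by $1$. The sum over $j$ is at most $L\varphi(s)$. Integrating against $dF_0(s)$ gives the bound $L\eta$. ∎

**Theorem 4.3.** *Assume right censoring with arbitrary $F_0$ and $G_i$, and let $\int_U|\varphi|\,dF_0<\infty$. Then*
$$\int_U\varphi\,d\hat F_n\longrightarrow\int_U\varphi\,dF_0\quad\text{almost surely}$$
*in each of the following cases:*

*(i) $c=0$ and $\alpha=0$, so that $\hat F_n$ is the Kaplan–Meier estimator;*

*(ii) $c$ and $\alpha$ are arbitrary and $\varphi$ is bounded;*

*(iii) $c$ is arbitrary, $F_0(U)<1$ and $\int_U|\varphi|\,d\alpha<\infty$.*

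*Proof.* For $\epsilon>0$, let $U_\epsilon$ be the bounded interval $U\cap\{s:S_0(s-)\ge\epsilon\}$. By Corollary 3.4, $\hat S_n(s-)/S_0(s-)\to1$ uniformly on $U_\epsilon$, almost surely. Since $d\hat F_n=\hat S_n(s-)\,d\hat A_n$, Theorem 3.2 applied to $\varphi(s)S_0(s-)1_{U_\epsilon}(s)$ and to its absolute value gives
$$\int_{U_\epsilon}\varphi\,d\hat F_n\longrightarrow\int_{U_\epsilon}\varphi\,dF_0\quad\text{almost surely.}$$

Now let $\epsilon\downarrow0$ along a sequence, so that $U_\epsilon\uparrow U$. In case (i), $\sup_n\int_{U\setminus U_\epsilon}|\varphi|\,d\hat F_n\to0$ in probability by Lemma 4.2, and hence almost surely by monotonicity. In case (ii), Corollary 3.4 gives $\hat F_n(U\setminus U_\epsilon)\to F_0(U\setminus U_\epsilon)$, and this limit tends to zero with $\epsilon$. In case (iii), $U_\epsilon=U$ for small $\epsilon$. ∎

When all the $G_i$ are equal, every observed failure lies in $U$ almost surely, and case (i) is the almost sure statement of Stute and Wang (1993). For a general prior, an unbounded $\varphi$ and $F_0(U)=1$, the tail of the prior also matters, and we make no claim in that case.
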